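# Which Stable Fairness Surrogates Are Optimal? A Characterization for Flexible Classifiers

Claude

*Autonomous unpublished manuscript*

## A Fair Training with Bounded Surrogates

A common way to train a fair network is to penalize the cross-entropy by the gap between group averages of a surrogate $g$ of the scores. Bendekgey & Sudderth [3] show that unbounded surrogates can drive this objective to $-\infty$. Bounded ones, such as their sigmoid, are stable but not convex. We ask whether stability costs accuracy: if training stops at a fair classifier, is it the most accurate fair classifier? We call $g$ *exact* when the answer is always yes, and we determine all exact surrogates.

- **Characterization.** For any number of classes, exactness is equivalent to a system of linear inequalities on the Jacobian of $g$. An exact surrogate is optimal at every stationary point and every multiplier (Theorem 1).
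- **Two classes.** The sigmoid $\sigma(\beta r)$ is exact if and only if $\beta\le1$. Its global minimizers remain optimal if and only if $\beta\le 1/\log 2$ (Theorem 2). Much sharper sigmoids can lose 26 points of accuracy however the multiplier is tuned (Theorem 4).
- **More classes.** No tempered softmax is exact. We give a closed-form bounded surrogate that is, and whose range is nearly the smallest possible (Theorem 3).
- **Trained models.** Smooth exact surrogates have a distribution-free guarantee for finite ReLU networks (Theorem 5). With the sigmoid, smoothed labels and rich fixed features, stochastic gradient descent converges to the optimal trade-off (Theorem 6).

### A.1 Earlier Guarantees

**Tight Relaxations.** Lohaus et al. [9] show that satisfying a relaxed constraint need not make a classifier fair. Kim et al. [8], Yao et al. [12] and Khatti et al. [7] respond with bounded surrogates closer to the step function, and bound the fairness gap or the logistic risk. Theorems 2 and 4 show that such tightening gives up optimal classification error.

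**Consistency.** The closest work is Song et al. [11], who extend the pointwise analysis of Bartlett et al. [2] to binary fairness-regularized risks. They characterize consistency of global minimizers through derivatives at the origin, and verify it for logistic, hinge and exponential losses. We also argue pointwise, but cover all stationary points and any number of classes, and we do not prescribe a target risk. For bounded surrogates, behavior at the origin does not decide the question.

**Other Methods.** Optimal fair classifiers can be obtained by post-processing, or by replacing the loss with a cost-sensitive one [1, 10, 13, 14]. Our subject is the penalty method. Cotter et al. [6] and Chamon et al. [5] analyze its non-convex versions given an oracle for approximate global minimization.

### A.2 Setting

Let $(X,S,Y)$ have a label $Y\in\{1,\dots,K\}$ and finitely many groups $s$, with probabilities $p_s>0$. For $r\in\mathbb R^K$, let $q(r)$ be the softmax and $\ell_y(r)=-\log q_y(r)$. Logarithms are natural. An index $i$ is *top* for $r$ if $r_i=\max_k r_k$. A *decision rule* of a score $f$ is a classifier $h$ such that $h(x)$ is top for $f(x)$. A classifier is *fair* if its output is independent of $S$.

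A *surrogate* is a bounded $C^1$ map $g:\mathbb R^K\to\mathbb R^d$ with $g(r+t\mathbf 1)=g(r)$. Write $J$ for its Jacobian and $\|g\|=\sup_r\|g(r)\|_\infty$. Given multipliers $\lambda_s\in\mathbb R^d$ with $\sum_s\lambda_s=0$, the objective is
$$\mathcal L(f)=\mathbb E\big[\ell_Y(f(X))+\langle C,g(f(X))\rangle\big],\qquad C=\lambda_S/p_S. \tag{1}$$
With two classes, two groups and $d=1$, this is the difference objective of [3]. Equality of opportunity and other linear criteria correspond to other integrable cost vectors $C$.

**Stability.** Boundedness is necessary for (1) to be always bounded below. If $g$ is unbounded, one of its coordinates tends to $+\infty$ or $-\infty$ along scores sharing a top index $y$, where $\ell_y\le\log K$. Take $X=S$ and $Y\equiv y$, give these scores to one group, and choose its multiplier with the opposite sign.

**Exactness.** Put $\eta_y(x)=P(Y=y\mid x)$ and $c(x)=\mathbb E[C\mid x]$. The conditional objective and its gradient are
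$$F_{\eta,c}(r)=\sum_y\eta_y\ell_y(r)+\langle c,g(r)\rangle,\qquad \nabla F_{\eta,c}(r)=q(r)-\eta+J(r)^Tc. \tag{2}$$
If $\eta>0$, then $F_{\eta,c}$ is coercive modulo constants and has a minimizer. A score is *stationary* if $\nabla F_{\eta(x),c(x)}(f(x))=0$ almost surely. Stationary points of squared-gap penalties and augmented Lagrangians satisfy this equation for some $\lambda$, so they are covered too.

We call $g$ **exact** if, for all distributions and multipliers, every fair decision rule of a stationary score has the least error among all fair classifiers, randomized ones included. Exactness *at local minimizers* or *at global minimizers* asks this only when $f(x)$ is almost surely such a minimizer of $F_{\eta(x),c(x)}$.

## B Conditions for Surrogate Exactness

We say that $g$ satisfies the *exchange condition* with anchors $u_1,\dots,u_K\in\mathbb R^d$ if, for every $r$, every top index $i$ and every $j$, some $v\in\mathbb R^K$ satisfies
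$$J(r)v=u_j-u_i,\qquad D\ell_y(r)v\le (e_i-e_j)_y\quad\text{for all }y. \tag{3}$$
Here $D\ell_y(r)v=\langle q(r),v\rangle-v_y$, and $(e_i-e_j)_y$ is the change in 0–1 loss when the prediction switches from $i$ to $j$. Thus (3) asks that each switch of prediction can be imitated by an infinitesimal move of the scores. The anchors define an unrelaxed Lagrangian,
$$\mathcal R(h)=P(h(X)\ne Y)+\mathbb E\langle C,u_{h(X)}\rangle .$$

**Theorem 1** (General case for exactness)**.** *The following are equivalent.*

(1) *$g$ is exact.*

(2) *$g$ satisfies the exchange condition for some anchors.*

(3) *There are anchors such that, for every distribution and every integrable $C$, every decision rule of every stationary score minimizes $\mathcal R$ over all classifiers.*

*The anchors in (2) serve in (3).*

The definition of exactness mentions no anchors, so the main step is to produce them. In the next lemma, "solution" means stationary point, local minimizer or global minimizer, with one meaning fixed throughout.

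**Lemma 1** (Existence of anchors)**.** *If $g$ is exact at solutions, there are $u_1,\dots,u_K$ such that, whenever $\eta>0$ and $i$ is top for a solution of $F_{\eta,c}$,*
$$\eta_i-\langle c,u_i\rangle\ge\eta_j-\langle c,u_j\rangle\quad\text{for all }j. \tag{4}$$

*Proof of Lemma 1.* Let $\Gamma_i$ be the set of $(\eta,c)$ with $\eta>0$ for which some solution has top index $i$.

Comparison with $r=\log\eta$ shows that a global minimizer satisfies $\mathrm{KL}(\eta\,\|\,q(r))\le2\|c\|_1\|g\|$. By Pinsker's inequality we obtain the following fact.

($*$) If $\eta^\circ>0$ has set of largest coordinates $I$, then $\bigcup_{i\in I}\Gamma_i$ contains a neighborhood of $(\eta^\circ,0)$.

Consider a finite convex combination $\sum_sp_s(\eta_s,c_s)$ of points of $\Gamma_i$ with $\sum_sp_sc_s=0$. Let $X=S$, give group $s$ mass $p_s$ and label distribution $\eta_s$, and set $\lambda_s=p_sc_s$. The constant $i$ is then a fair decision rule of a solution. The constant $j$ is also fair, so exactness gives
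$$\sum_sp_s(\eta_{si}-\eta_{sj})\ge0. \tag{5}$$
For $i\neq j$, define
$$\varphi(c)=\inf\{\eta_i-\eta_j:(\eta,c)\in\operatorname{conv}\Gamma_i\}.$$
This function is convex and at least $-1$. It is finite near $0$ by ($*$), and $\varphi(0)\ge0$ by (5). A subgradient $\mu_{ij}$ at $0$ therefore satisfies
$$\eta_i-\eta_j\ge\langle\mu_{ij},c\rangle\quad\text{on }\Gamma_i. \tag{6}$$

Next we show that these vectors sum to zero around every cycle $i_1,\dots,i_n,i_{n+1}=i_1$ of $n\ge2$ distinct classes. Suppose the sum is $\mu\ne0$. Take $\eta^\circ>0$ whose largest coordinates are exactly these classes, and let $c=\theta\mu$ with $\theta>0$ small. We can choose $\eta$ within $O(\theta)$ of $\eta^\circ$ so that
$$\eta_{i_l}-\eta_{i_{l+1}}=\langle\mu_{i_li_{l+1}},c\rangle-\theta\|\mu\|_2^2/n\qquad(l=1,\dots,n),$$
because the right sides sum to zero. By (6), $(\eta,c)$ lies in none of the $\Gamma_{i_l}$. This contradicts ($*$).

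Finally, set $u_1=0$ and $u_i=\mu_{i1}$ for $i\neq1$. Cycles of length two and three give $\mu_{ij}=u_i-u_j$, and (6) becomes (4). □

A violation of (5) persists at a basic solution of the linear program in $(p_s)$. It therefore needs at most $d+1$ groups, which is two for scalar surrogates.

*Proof of Theorem 1.* (1)⇒(2). Take the anchors of Lemma 1. Fix $r$, a top index $i$ and a class $j$, and abbreviate $q=q(r)$, $J=J(r)$. Since $J\mathbf 1=0$, the vector $\eta=q+J^Tc$ sums to one for every $c$, and it makes $r$ stationary. Thus (4) gives
$$\langle c,\;J(e_i-e_j)+u_j-u_i\rangle\ge-(q_i-q_j)$$
whenever $q+J^Tc>0$. Replacing $c$ by $\theta c$ and letting $\theta\uparrow1$ extends this to $q+J^Tc\ge0$. By linear programming duality, there is $w\ge0$ with
$$Jw=J(e_i-e_j)+u_j-u_i,\qquad\langle q,w\rangle\le q_i-q_j.$$
Put $v=w+e_j-e_i$. Then $Jv=u_j-u_i$ and $\langle q,v\rangle\le0$. Hence $D\ell_yv\le-v_y\le(e_i-e_j)_y$.

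(2)⇒(3). At a stationary point with top index $i$, the exchange direction gives
$$0=DF_{\eta,c}(r)v\le\eta_i-\eta_j+\langle c,u_j-u_i\rangle .$$
So $i$ minimizes $1-\eta_k+\langle c,u_k\rangle$ over $k$, which is the conditional value of $\mathcal R$.

(3)⇒(1). For fair $h$, the vector $\mathbb E[u_{h(X)}\mid S=s]$ does not depend on $s$. Since $\sum_s\lambda_s=0$, $\mathcal R(h)$ equals the error of $h$. □

**Ties.** Suppose both $i$ and $j$ are top in the exchange condition. Then $v-\langle q,v\rangle\mathbf 1-(e_j-e_i)$ is non-negative and has $q$-average zero, so it vanishes. Thus
$$J(r)(e_j-e_i)=u_j-u_i\quad\text{whenever $i$ and $j$ are both top.} \tag{7}$$
The next section shows that this necessary condition is not sufficient.

## C Exact and Inexact Surrogates

### C.1 Two Classes

Use labels $\{0,1\}$, the scalar logit $r$, and $\eta=P(Y=1\mid x)$. Let $g:\mathbb R\to\mathbb R$ be a non-constant surrogate, shifted so that $g(0)=0$. With $\psi(r)=\log\cosh(r/2)$,
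$$F_{\eta,c}(r)=\log2+\psi(r)-(\eta-\tfrac12)r+c\,g(r).$$

**Theorem 2** (Binary case for exactness)**.**

(1) *$g$ is exact if and only if $g'(0)\ne0$ and*
$$\left|\frac{g'(r)}{g'(0)}-1\right|\le\left|\tanh\frac r2\right|\quad\text{for all }r. \tag{8}$$
*This is also equivalent to exactness at local minimizers.*

(2) *An odd $g$ is exact at global minimizers if and only if $g'(0)\neq0$ and*
$$\left|\frac{g(r)}{g'(0)}-r\right|\le2\log\cosh\frac r2\quad\text{for all }r. \tag{9}$$

(3) *The sigmoids $\sigma(\beta r)$ fall into three regimes.*

| Sharpness | Exact at local minimizers | Exact at global minimizers |
|---|---|---|
| $0<\beta\le1$ | yes | yes |
| $1<\beta\le1/\log2$ | no | yes |
| $\beta>1/\log 2$ | no | no |

The sigmoid of [3] is thus the sharpest exact sigmoid. Their log-sigmoid, although unbounded, meets (8) with equality.

*Proof of Theorem 2.* Write $\tau=u_1-u_0$.

(1) For $r\ge0$, the exchange condition asks for a scalar $v$ with
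$$g'(r)v=-\tau,\qquad-\sigma(-r)v\le1,\qquad\sigma(r)v\le-1.$$
Together with the mirror case $r\le0$, this says $g'(r)\in\tau\cdot[\sigma(-|r|),\sigma(|r|)]$. Hence $\tau=2g'(0)$, which is nonzero because $g$ is not constant, and the condition is (8).

Now suppose $g$ is exact at local minimizers, and take anchors from Lemma 1. Suppose a stationary $r\ge0$, with $0<\eta<1$, violates (4), so that $2\eta-1<\tau c$. A slight increase in $\eta$ keeps this inequality and makes $F'(r)<0$. By coercivity there is a local minimizer to the right of $r$, contradicting Lemma 1. The case $r\le0$ is symmetric. So (4) holds at all stationary points, and the proof of Theorem 1 yields the exchange condition. The converse is immediate.

(2) For sufficiency, rescale so that $g'(0)=1$ and put $z=\eta-\frac12$. Then
$$F_{\eta,c}(r)-\log2=\big[\psi(r)+z(g(r)-r)\big]+(c-z)g(r).$$
By (9) the bracket is non-negative. Also $g(r)$ has the sign of $r$, since $2\psi(r)<|r|$ for $r\ne0$. If $c>z$, then $F\ge F(0)$ on $[0,\infty)$ and $F'(0)>0$, so all minimizers are negative. If $c<z$, they are all positive. The decision rule therefore minimizes $\mathcal R$ with $\tau=2$.

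For necessity, take $\tau$ from Lemma 1 and consider the line $2\eta-1=\tau c$ with $|\tau c|<1$. Increasing $\eta$ slightly forces all minimizers to be positive, and decreasing it forces them to be negative. Passing to the limit, there are minimizers $r_+\ge0$ and $r_-\le0$ on the line itself.

On this line $F-\log 2=\psi+cN$, where $N(r)=g(r)-\tau r/2$ is odd. The function $V(c)=\min_r(\psi(r)+cN(r))$ is concave. Wherever it is differentiable, $N(r_+)=N(r_-)=V'(c)$. Then $\psi(r_+)=\psi(r_-)$, so $r_-=-r_+$, and oddness gives $V'(c)=0$. Hence $V\equiv V(0)=0$, that is, $\psi+cN\ge0$ whenever $|\tau c|<1$.

If $\tau=0$, this forces $g\equiv0$. Otherwise $|N|\le|\tau|\psi$, which implies $g'(0)=\tau/2$ and (9).

(3) For the shifted sigmoid, $g'(r)/g'(0)=2/(1+\cosh\beta r)$. So (8) reads $\cosh\beta r\le e^{|r|}$, which holds for all $r$ exactly when $\beta\le1$. Condition (9) reduces to
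$$D(r)=\beta^{-1}\tanh(\beta r/2)-\log(2\sigma(r))\ge0\quad\text{for }r\ge0.$$
Here $D(0)=0$, and $D'$ has the sign of $1-e^{-r}\cosh\beta r$. For $\beta\le1$ this is non-negative. For $\beta>1$ it is first positive and then negative, by convexity of $e^{-r}\cosh\beta r$. So $D\ge0$ if and only if $D(\infty)=1/\beta-\log2\ge0$. □

### C.2 Many Classes

Define the *truncated log-softmax* by
$$g^\star_k(r)=\gamma(Kq_k(r))-\frac1K\sum_l\gamma(Kq_l(r)),\qquad\gamma(t)=\begin{cases}t-1&t\le1\\ \log t&t\ge1.\end{cases} \tag{10}$$
It follows the log-probability above chance level and the probability below it, and takes $O(K)$ time to evaluate. Call a surrogate with $d=K$ *symmetric* if it commutes with permutations of the classes.

**Theorem 3** (Multiclass case for exactness)**.**

(1) *For $K\ge3$, no tempered softmax $g(r)=q(\beta r)$, $\beta>0$, is exact.*

(2) *For every $K$, $g^\star$ is exact with anchors $u_k=e_k$, and $\|g^\star\|\le1+\log K$.*

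(3) *Every symmetric surrogate with $g(0)=0$ that satisfies the exchange condition with these anchors has $\|g\|\ge\log K$.*

With these anchors, $\mathcal R(h)=P(h(X)\ne Y)+\mathbb E\,C_{h(X)}$. This is the Lagrangian of an arbitrary system of linear constraints on group-wise confusion matrices. So if an optimal constrained classifier uniquely minimizes its Lagrangian, it is the decision rule of every stationary score for $g^\star$ at the same multipliers.

*Proof of Theorem 3.* (1) At $r=(0,0,-t,\dots,-t)$ with $t\ge0$, we have $J(r)(e_2-e_1)=\beta g_1(r)(e_2-e_1)$. This varies with $t$, contradicting (7).

(2) Let $\omega_k=\min(1,Kq_k)$ and $\pi_k=q_k/\omega_k=\max(q_k,1/K)$. The derivative of $\gamma(Kq_k)$ in direction $v$ is $\omega_k(v_k-\langle q,v\rangle)$. For a top index $i$ and any $j$, set
$$\nu=\frac{\pi_i-\pi_j}{\sum_k\pi_k}\ge0,\qquad v_k=\frac{(e_j-e_i)_k+\nu}{\omega_k}.$$
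Then $\langle q,v\rangle=0$. The centering in (10) removes $\nu$, so $Jv=e_j-e_i$. Since $\omega_i=1$ and all $\omega_k\le1$, we have $v\ge e_j-e_i$. This proves the exchange condition. The bound holds because $\gamma(Kq_k)\in[-1,\log K]$.

(3) At $r=te_1$ with $t\ge0$, take the direction for $(i,j)=(1,2)$ and average it over permutations fixing class 1. Up to a constant vector, the result is $-\alpha e_1$. Averaging the exchange condition gives
$$\alpha\,\partial_1g_1=1,\qquad\alpha(1-q_1)\le1,\qquad\alpha q_1\ge\frac1{K-1}.$$
Hence $\partial_1g_1\ge1-q_1=\partial_1\log q_1$. Integrating over $t\in[0,\infty)$ gives $\sup g_1\ge\log K$. □

### C.3 The Cost of Inexactness

The failures above are large, even at global minimizers. Both examples below have two groups $a,b$ and $X=S$.

**Theorem 4** (Accuracy lost by inexact surrogates)**.** *Fix $\varepsilon>0$.*

(1) *There is a binary distribution such that, for all large $\beta$ and every multiplier, every fair decision rule of a global minimizer for $\sigma(\beta r)$ has error at least $\log_3\frac43-\varepsilon$ above the fair optimum. Here $\log_3\frac43\approx0.262$.*

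(2) *For $g=q$, there are a distribution and multipliers whose global minimizer has a unique decision rule, which is fair and has accuracy at most $\frac2{K+2}+\varepsilon$. Another fair classifier has accuracy at least $\frac K{K+2}-\varepsilon$.*

*Proof of Theorem 4.* (1) Let $H$ be the binary entropy, and write $\lambda_a=-\lambda_b=\lambda$. Take $\eta_a=\frac34$, a small $\eta_b=\zeta>0$, and $p_a$ slightly below $\frac43\log_32$. For small enough $\zeta$, there is $\lambda_0$ with
$$p_a\big(\log2-H(\tfrac34)\big)<\lambda_0<p_b\big(\log2-H(\zeta)\big).$$
At $\lambda_0$, the contribution of group $b$ on $r\ge0$ is at least $p_b\log2-\lambda_0>p_bH(\zeta)$. Its value at $\sigma(r)=\zeta$ is below $p_bH(\zeta)$, so its minimizers are negative.

For group $a$, let $\beta\to\infty$. Its contribution at $r=-\beta^{-1/2}$ tends to $p_a\log2$. Splitting $[0,\infty)$ at $\beta^{-1/2}$ shows that the infimum there is asymptotically at least
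$$\min\{p_a\log2+\lambda_0/2,\;p_aH(\tfrac34)+\lambda_0\}>p_a\log2.$$
So its minimizers are also negative for large $\beta$.

Because $g$ is strictly increasing, adding the optimality inequalities at two values of $c$ shows that minimizers cannot increase with $c$. Group $a$ therefore receives label 0 for all $\lambda\ge\lambda_0$, and group $b$ for all $\lambda\le\lambda_0$. The only possible fair output is the constant 0. The constant 1 beats it by $p_a/2-p_b(1-2\zeta)$, which can be made arbitrarily close to $\log_3\frac43$.

(2) Choose positive probability vectors $q^a\approx(\frac12,\frac12,0,\dots,0)$ and $q^b\approx\mathbf 1/K$, each with unique largest coordinate 1. Let $w^b=(1-\zeta,\zeta,\dots,\zeta)$ and $w^a=\mathbf 1-w^b$. With $Z$ the normalizing constant, set
$$P(S=s,Y=k)=w^s_kq^s_k/Z,\qquad\lambda_s=(w^s-\tfrac12\mathbf 1)/Z.$$
Up to a constant, group $s$ contributes $Z^{-1}\sum_kw_k^s(q_k-q_k^s\log q_k)$. This is uniquely minimized at $q=q^s$, so the output is the constant 1. As $\zeta\to0$ and the approximations become exact, $P(Y=1)\to\frac2{K+2}$ and $P(Y=2)\to\frac K{K+2}$. □

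## D Guarantees for Trained Models

### D.1 Finite ReLU Networks

We now drop the assumption that the model can represent a stationary score. Let $\mathcal N_n$ be the scores computed by feedforward ReLU networks with at most $n$ hidden units, allowing skip connections and arbitrary weights. Let $h_f$ be the decision rule of $f$ that picks the smallest top index.

Assume that $g$ is exact, with anchors $u_k$, and that $g=G\circ q$ with $G$ continuous on the closed simplex. Assume also that, for some $B\ge1$ and all $r,\tilde r,k,l$,
$$\|(J(r)-J(\tilde r))(e_k-e_l)\|_\infty\le B\|r-\tilde r\|_\infty .$$
The sigmoid qualifies with $B=1$. So does $g^\star$ with $B=10$, since $\omega_k$ is 2-Lipschitz and $q_k$ is $\frac12$-Lipschitz. Fix $\Lambda\ge0$ and $\varepsilon\in(0,1]$, and put
$$M=K(1+B\Lambda),\qquad\delta=\frac{\varepsilon^2}{32M}.$$

**Theorem 5** (Distribution-free guarantee)**.** *There is $m=m(g,\Lambda,\varepsilon)$ such that the following hold in every input dimension, for every distribution with $\mathbb E\|C\|_1\le\Lambda$.*

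(1) *If $\mathcal L(f)$ is within $\delta$ of its infimum over all scores, then $\mathcal R(h_f)\le\inf_h\mathcal R(h)+\varepsilon$.*

(2) *If $f\in\mathcal N_n$, $f_0\in\mathcal N_{n_0}$ and $\mathcal R(h_f)>\mathcal R(h_{f_0})+\varepsilon$, then some network in $\mathcal N_{n+n_0+m}$ has objective below $\mathcal L(f)-\delta$.*

(3) *Fix $n_0$. For all but at most $2(n_0+m)(\log K+2\Lambda\|g\|)/\delta$ sizes $n$, every $f\in\mathcal N_n$ with $\mathcal L(f)\le\inf_{\mathcal N_n}\mathcal L+\delta/2$ satisfies*
$$\mathcal R(h_f)\le\inf_{f_0\in\mathcal N_{n_0}}\mathcal R(h_{f_0})+\varepsilon .$$

In particular, for the objective (1), if such an $h_f$ is fair, then no fair mixture of networks of size $n_0$ is more than $\varepsilon$ more accurate. The counting argument for part (3) is borrowed from Błasiok et al. [4], who use it for multicalibration.

*Proof of Theorem 5.* Put $t=\varepsilon/(16M)$ and $\rho=4Kt\le\frac14$.

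We begin by integrating the exchange condition. Fix $r$, a top index $i$ and a class $j$. Consider the pairs $(\theta,r')$ with $0\le\theta\le t$ and
$$\begin{aligned}\|g(r')-g(r)-\theta(u_j-u_i)\|_\infty&\le\theta B\rho,\\ \ell_y(r')-\ell_y(r)&\le\theta\big((e_i-e_j)_y+\rho\big)\quad\text{for all }y.\end{aligned} \tag{11}$$
They include $(0,r)$, and they all satisfy $q(r')\ge e^{-2t}q(r)$. They therefore form a compact set modulo constants. Take a pair with $\theta$ maximal. We claim that $\theta=t$.

For every $k$ we have $q_k(r')\le1-e^{-2t}+e^{-2t}q_i(r)$. Since $q_i(r)\ge1/K$,
$$q_k(r')/q_i(r')\le1+K(e^{2t}-1)\le1+3Kt.$$
Let $i'$ be top for $r'$, so that $\kappa=r'_{i'}-r'_i<\rho$. Raising $r'_i$ by $\kappa$ creates a tie, so (7) gives
$$\|J(r')(e_{i'}-e_i)-(u_{i'}-u_i)\|_\infty\le B\kappa.$$
Let $v$ be the exchange direction at $r'$ for $(i',j)$, and let $w=v+e_{i'}-e_i$. Using $q_{i'}(r')-q_i(r')\le\kappa$, we get
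$$\|J(r')w-(u_j-u_i)\|_\infty<B\rho,\qquad D\ell_y(r')w<(e_i-e_j)_y+\rho .$$
If $\theta<t$, a short step along $w$ would give a pair with larger $\theta$. This proves the claim.

Next we show that finitely many values of $r'$ suffice. Let $\Delta_i$ be the part of the closed simplex where coordinate $i$ is largest. For each $r'$, consider the set of $z\in\Delta_i$ satisfying
$$\|g(r')-G(z)-t(u_j-u_i)\|_\infty<2tB\rho,\qquad z_y<q_y(r')\,e^{t((e_i-e_j)_y+2\rho)}\ \text{ for all }y. \tag{12}$$
These sets are relatively open. They cover $\Delta_i$, as we see by applying the claim at $q(r)=(1-\xi)z+\xi\mathbf 1/K$ with $\xi$ small. By compactness, the covers for all $(i,j)$ have a common Lebesgue number.

Partition $\mathbb R^K$ by comparing each difference $r_k-r_l$ with a finite grid of thresholds containing 0. If the grid is fine and wide enough, then on each cell the top indices are fixed and $q(r)$ varies by less than the Lebesgue number. So there is a map $T(r,j)$, constant on each cell for each $j$, such that (12) holds with $z=q(r)$, $r'=T(r,j)$ and $i$ the smallest top index.

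For any classifier $h$, set $f^+(x)=T(f(x),h(x))$. Taking logarithms and expectations in (12) gives
$$\mathcal L(f^+)\le\mathcal L(f)-t\big(\mathcal R(h_f)-\mathcal R(h)\big)+8Mt^2 .$$
If $\mathcal R(h_f)-\mathcal R(h)>\varepsilon$, then $\mathcal L(f^+)<\mathcal L(f)-\delta$. This proves (1).

For (2), take $h=h_{f_0}$. Then $f^+$ is a fixed function of finitely many linear threshold tests on $(f(x),f_0(x))$. Each test is a pointwise limit of two ReLU units:
$$1_{\{z>0\}}=\lim_{A\to\infty}\big[(Az)_+-(Az-1)_+\big].$$
Each conjunction of tests and their negations takes one more unit. Thus $f^+$ is a bounded pointwise limit of networks in $\mathcal N_{n+n_0+m}$, where $m$ depends only on $T$. Dominated convergence proves (2).

For (3), let $L_n=\inf_{\mathcal N_n}\mathcal L$. This sequence is non-increasing and lies in $[-\Lambda\|g\|,\ \log K+\Lambda\|g\|]$. If the conclusion fails at $n$, then (2) gives $L_{n+n_0+m}\le L_n-\delta/2$. Each residue class modulo $n_0+m$ therefore contains at most $2(\log K+2\Lambda\|g\|)/\delta$ failures. □

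### D.2 Stochastic Gradient Descent

Finally, take $Y\in\{0,1\}$, $g=\sigma$ and $|C|\le\Lambda$. Let $f_{\mathbf w}(x)=\langle\mathbf w,\Phi(x)\rangle$, with Hilbert space features satisfying $\|\Phi(x)\|\le1$. We train on the smoothed labels $\frac14+\frac Y2$, which prevents gradients from vanishing at large scores of the wrong sign. The target is
$$\mathcal R(h)=P(h(X)\ne Y)+\mathbb E[C\,h(X)].$$
For two groups this is the error plus $\lambda$ times the true demographic parity gap.

Fix $W>0$. Run $n$ steps of SGD on independent samples from $\mathbf w_1=0$, with step size $W/((1+\Lambda)\sqrt n)$. Let $\hat h$ be the decision rule of an iterate chosen uniformly from $\mathbf w_1,\dots,\mathbf w_n$.

**Theorem 6** (Global convergence for the sigmoid)**.** *The smoothed objective has a unique stationary score $f^*$, which is bounded, and*
$$\mathbb E\,\mathcal R(\hat h)-\inf_h\mathcal R(h)\le2(1+\Lambda)^{3/2}\Big(\frac W{\sqrt n}+\inf_{\|\mathbf w\|\le W}\mathbb E|f_{\mathbf w}(X)-f^*(X)|\Big)^{1/2}.$$

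If the $f_{\mathbf w}$ are dense in $L^1$, the bound tends to zero with $W=n^{1/4}$, for every multiplier. The proof uses the sign property that Zhou et al. [15] call variational coherence.

*Proof of Theorem 6.* Let $A=1+\Lambda$, $\tilde\eta=\frac14+\frac\eta2$ and $F=F_{\tilde\eta,c}$. Writing $\sigma=\sigma(r)$,
$$F'(r)=\sigma(1-\sigma)\Big[\frac{1-\tilde\eta}{1-\sigma}-\frac{\tilde\eta}\sigma+c\Big].$$
The bracket increases strictly from $-\infty$ to $\infty$. It has a unique root $r^*$, bounded in terms of $\Lambda$, and $F'(r)(r-r^*)\ge0$ for all $r$.

Put $D=F'(0)=(c-2\eta+1)/4$. The wrong decision has conditional regret $4|D|\le A$. Suppose $D>0$ and $r\ge0$, the other case being symmetric. With $z=\tanh(r/2)$,
$$F'(r)=\tfrac z2-(\tilde\eta-\tfrac12)z^2+D(1-z^2)\ge\min(\tfrac14,D)\ge D/A.$$
Since $|F''|\le A/4$, we also have $r^*\le-4D/A$. Hence in all cases
$$(\text{conditional regret at }r)^2\le4A^2F'(r)(r-r^*). \tag{13}$$

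Stochastic gradients have norm at most $A$. Telescoping $\|\mathbf w_l-\mathbf w\|^2$ gives, for $\|\mathbf w\|\le W$,
$$\frac1n\sum_{l=1}^n\mathbb E\big[F'(f_{\mathbf w_l}(X))\,(f_{\mathbf w_l}(X)-f_{\mathbf w}(X))\big]\le\frac{AW}{\sqrt n}.$$
Replacing $f_{\mathbf w}$ by $f^*$ adds at most $A\,\mathbb E|f_{\mathbf w}-f^*|$. Now apply (13) and Jensen's inequality. □

**Limitations.** Exactness does not make a zero surrogate gap imply fairness. Multipliers must still be tuned on the true disparity, and ties may require randomization. Theorem 5 applies to population or empirical objectives, but it does not bound the gap between them or show that gradient descent finds the improved network. Our construction of $m$ is exponential in $K$.
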